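# On the Taylor series of Parisi measures at the top of their support

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regularity of the Parisi measure of an Ising mixed $p$-spin model at the largest point $q_M$ of its support. Suppose that the support contains an interval ending at $q_M$. For every mixture $\xi$ and every external field, we prove that the distribution function $x$, although smooth up to $q_M$ from the left, is not analytic there. If moreover $q_M$ is an atom of mass $1-m$, then
$$x^{(n)}(q_M-)\sim C_*\,(\xi''(q_M)/\pi^2)^n\,\Gamma(2n+5-2m),$$
where $C_*>0$ is an explicit multiple of the density of frozen fields at zero. This covers the Sherrington–Kirkpatrick model whenever replica symmetry is broken. In that model the order parameter therefore has no elementary closed form, and its derivatives at $q_M$ determine the temperature.

## 1 Introduction and main results

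The mixed $p$-spin model is the standard example of a mean field spin glass, and its Parisi measure is the order parameter that describes replica symmetry breaking. We refer to Mézard, Parisi and Virasoro [12] for the physical background. This paper concerns the regularity of the Parisi measure at the largest point of its support, the Edwards–Anderson parameter.

Let us recall the model. Fix $h\ge0$ and a nonzero function $\xi(q)=\sum_{p\ge2}\beta_p^2q^p$ with $\sum_p2^p\beta_p^2<\infty$. Let $H_N$ be the centered Gaussian process on $\{-1,1\}^N$ with covariance $N\xi(\sigma\cdot\sigma'/N)$. For a probability measure $\mu$ on $[0,1]$, let $\Phi_\mu$ solve the Parisi PDE
$$\partial_q\Phi_\mu=-\frac{\xi''(q)}2\Big(\partial_y^2\Phi_\mu+\mu([0,q])(\partial_y\Phi_\mu)^2\Big),\qquad\Phi_\mu(1,y)=\log\cosh y.$$
The Parisi formula, proved by Talagrand [14] and Panchenko [13], reads
$$\lim_{N\to\infty}\frac1N\mathbb E\log\sum_\sigma e^{H_N(\sigma)+h\sum_i\sigma_i}=\min_\mu\Big(\log2+\Phi_\mu(0,h)-\frac12\int_0^1q\xi''(q)\mu([0,q])\,dq\Big).$$
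The minimizer is unique [2] and is called the Parisi measure $\mu_P$. We write $x(q)=\mu_P([0,q])$ and $q_M=\max\operatorname{supp}\mu_P$. The associated diffusion is
$$dX_q=\xi''(q)x(q)\,\partial_y\Phi_{\mu_P}(q,X_q)\,dq+\sqrt{\xi''(q)}\,dB_q,\qquad X_0=h.$$
When $q_M>0$, we denote the density of $X_{q_M}$ by $\rho$. In physics, $\rho$ is the distribution of frozen fields, and $\tanh X_{q_M}$ is the magnetization of a spin in a pure state.

Full replica symmetry breaking is predicted to give the following property at low temperature.

**(A)** The support of $\mu_P$ contains an interval $[q_0,q_M]$ with $0<q_0<q_M$.

Auffinger and Chen [1, Theorem 2] proved, at $h=0$, that $x$ is infinitely differentiable inside any interval of the support. Lopatto [9, 10] recently established (A) for the Sherrington–Kirkpatrick (SK) model whenever replica symmetry is broken. He also showed that $q_M$ is then an atom and that the density is smooth up to $q_M$. Zhou [16] established (A) for the pure $p$-spin models at zero field and low temperature.

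For spherical models much more is true. On an interval of the support, $x=\xi'''/(2(\xi'')^{3/2})$ by [1, Theorem 6], and this formula continues analytically through $q_M$. Setting the two theorems of [1] side by side suggests a question.

*Can the order parameter of an Ising model also be continued analytically through $q_M$? If not, how fast do its derivatives at $q_M$ grow?*

We have not found this question in the literature. The closest work that we know is that of Crisanti and Rizzo [6]. They computed expansions of the SK solution around the critical temperature to high order and reported that these appear to be only asymptotic. Here the model and the temperature are fixed.

Our first result says that such a continuation never exists.

**Theorem 1.** *Assume (A). There is no function analytic in a neighborhood of $q_M$ that agrees with $x$ on an interval $(q,q_M)$.*

Under (A), all derivatives of $x$ have limits from the left at $q_M$ (Proposition 1 below). We denote them by $x^{(n)}(q_M-)$ and put $m=x(q_M-)\in(0,1]$. Let $k\in\{0,1,\dots,\infty\}$ be the order to which $1-x(q)$ vanishes as $q\uparrow q_M$. Thus $k=0$ means that $q_M$ is an atom, which is prediction (P3) in [1]. For finite $k$, set
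$$\nu=m+2k,\qquad\theta=\begin{cases}-1/\Gamma(1-m),&k=0,\\ (2/\xi''(q_M))^k\,x^{(k)}(q_M-),&k\ge1.\end{cases}$$
Throughout, $\Gamma$ is Euler's gamma function. The next theorem is our main result.

**Theorem 2.** *Assume (A) and $k<\infty$. As $n\to\infty$,*
$$x^{(n)}(q_M-)\sim C_*\Big(\frac{\xi''(q_M)}{\pi^2}\Big)^n\Gamma(2n+5-2\nu),\tag{1}$$
*where, with $\xi''$ and $\xi'''$ evaluated at $q_M$,*
$$C_*=\frac{4(2+m)\pi^{2\nu-4}(\xi'')^3}{4(\xi'')^2+\xi'''}\exp\Big(\frac{\pi^2\xi'''}{8(\xi'')^2}\Big)\,\theta^2\rho(0)>0.$$

The derivatives thus grow like $(n!)^2$ up to an exponential factor, and the Taylor series has radius of convergence zero. This rules out any formula of the spherical kind.

**Corollary 1.** *Assume (A) and $k<\infty$. On no interval $(q,q_M)$ is $x$ definable in the structure $\mathbb R_{\mathrm{an},\exp}$. In particular, it is not given there by a finite formula built from algebraic operations, the real exponential and logarithm, and analytic functions restricted to compact boxes.*

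Although the series diverges, it carries a great deal of information.

**Theorem 3.** *Assume (A). The numbers $q_M$, $(x^{(n)}(q_M-))_{n\ge0}$ and $(\xi^{(n)}(q_M))_{n\ge2}$ determine the law of $|X_{q_M}|$.*

**Example 1** (the SK model). Let $\xi(q)=\beta^2q^2/2$ and suppose that $\mu_P$ is not a Dirac measure. For $h=0$ this means $\beta>1$. By [9, Theorem 1.1] and [10, Theorem 1.1], (A) holds and $k=0$. Hence
$$x^{(n)}(q_M-)\sim\frac{(2+m)\rho(0)}{\Gamma(1-m)^2}\,\frac{\beta^{2n+2}}{\pi^{2n+4-2m}}\,\Gamma(2n+5-2m),\qquad\beta^2=\lim_{n\to\infty}\frac{\pi^2x^{(n+1)}(q_M-)}{4n^2x^{(n)}(q_M-)}.$$
So the restriction of $\mu_P$ to an arbitrarily small neighborhood of $q_M$ determines the temperature and, by Theorem 3, the law of $|X_{q_M}|$. The field need not be known.

**Example 2** (the pure $p$-spin model). Let $\xi(q)=\beta^2q^p$ with $p\ge3$, and let $h=0$. By [16, Theorem 1.1], (A) holds for all $\beta$ beyond the Gardner transition, so Theorems 1 and 3 apply. We do not exclude $k=\infty$ in this case, so (1) remains conditional on $k<\infty$.

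The divergence comes from the poles of $\tanh$ at $\pm\mathrm i\pi/2$. It is classical that such singularities make formal solutions of the heat equation diverge; see [11]. For $k<\infty$, the $n$-th Taylor coefficient of $\partial_y\Phi_{\mu_P}$ in the variable $\xi'(q)$ has size $(8/\pi^2)^nn!$, up to a power of $n$. However, this coefficient oscillates in $y$, and averaging over the frozen field cancels it to exponential accuracy. What survives is the product of two coefficients of order about $n/2$, which has size $(4/\pi^2)^nn!$. To isolate that product, we differentiate the self-consistency equation a large but fixed number of times. The product then dominates the other terms by enough powers of $n$ that crude bounds suffice for them.

The paper is organized as follows. Section 2 derives the equations for the Taylor coefficients, and Section 3 estimates their growth. Section 4 proves the results stated above. Section 5 compares them with the spherical model. Two estimates from complex analysis are proved in the Appendix. We assume (A) from now on.

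## 2 The Parisi PDE near the top of the support

We use the time $t=\xi'(q)$ and put $T=\xi'(q_M)$ and $t_0=\xi'(q_0)$. Let $\alpha(t)=x(q)$ for $t<T$, and $\alpha(T)=m$. Set $\Phi(t,y)=\Phi_{\mu_P}(q,y)-(\xi'(1)-T)/2$ and $u=\partial_y\Phi$, and keep the letter $X$ for the time changed diffusion. On functions of $y$, primes and $\partial$ denote derivatives in $y$. On $[0,T]$ we have
$$\partial_t\Phi=-\tfrac12(u'+\alpha u^2),\qquad\Phi(T,y)=\log\cosh y,\qquad dX_t=\alpha u\,dt+dB_t.$$

We use three known facts. First, all $\partial^iu$ are bounded and continuous, $u'>0$, and $\Phi$ is a uniform limit of solutions in which $\alpha$ is a step function [1, Propositions 1, 2 and 5]. Second, the self-consistency equation on the support ([15], [1, Theorem 5], [5], [8]) gives
$$\mathbb E\,u(t,X_t)^2=(\xi')^{-1}(t),\qquad t_0\le t\le T.\tag{2}$$
Third, if $Q$ is a polynomial in the $\partial^iu$, then $\mathbb EQ(t,X_t)$ is absolutely continuous with derivative $\mathbb E\,LQ(t,X_t)$, where $L=\partial_t+\frac12\partial^2+\alpha u\partial$. This is Itô's formula; see [1, Lemma 2] and [10, Lemma 2.1].

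By the PDE, $L$ acts on polynomials in the $\partial^iu$ and the time derivatives $\alpha^{(r)}$ through the rules
$$L\alpha^{(r)}=\alpha^{(r+1)},\qquad L\partial^iu=-\alpha\sum_{l=1}^i\binom il\partial^lu\,\partial^{i+1-l}u,\qquad L(QR)=Q\,LR+R\,LQ+Q'R'.\tag{3}$$
Define $Q_j=L^j(u^2)$. Then $Q_1=(u')^2$ and $Q_2=(u'')^2-2\alpha(u')^3$. We write $\delta=\pi/2$.

**Proposition 1.**

*(i) $\alpha$ is infinitely differentiable on $[t_0,T]$.*

*(ii) $X_T$ has a positive smooth density $\rho$, and $|\partial^i\rho(y)|\le C(i+1)!\,\delta^{-i}e^{-|y|}$ for all $i\ge0$ and $y\in\mathbb R$.*

*Proof of (i).* This is the argument of [1, Theorem 2], carried to the endpoint as in [9]. Differentiating (2) twice gives
$$\alpha=\frac{\mathbb E(u'')^2-((\xi')^{-1})''}{2\,\mathbb E(u')^3}$$
almost everywhere on $[t_0,T]$. The right side is continuous. Since $\alpha$ is right continuous and $\alpha(T)=\alpha(T-)$, the equality holds everywhere. If $\alpha\in C^r[t_0,T]$, then expectations of polynomials in the $\partial^iu$ are $C^{r+1}$ by (3), and hence so is $\alpha$. ∎

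Part (ii) is proved in the Appendix. We next describe $Q_j$.

**Lemma 1.** *Let $j\ge1$. Every monomial of $Q_j$ has the form*
$$\alpha^{(r_1)}\cdots\alpha^{(r_{\ell-2})}\,\partial^{i_1}u\cdots\partial^{i_\ell}u,\qquad1\le i_a\le j,\qquad\sum_a(i_a+1)+2\sum_ar_a=2j+2,$$
*and its coefficient has sign $(-1)^\ell$. The only term with $\ell=2$ is $(\partial^ju)^2$. In every other term, any two of the $i_a$ have sum at most $2j-2$. For $j\ge2$, the only term containing some $\alpha^{(r)}$ with $r\ge j-2$ is $-2\alpha^{(j-2)}(u')^3$.*

*Proof.* The form, the sign and the claim about $\ell=2$ follow from (3) by induction. If $\ell\ge3$, each factor $\partial^{i_a}u$ contributes at least $2$ to the displayed sum. This gives the bound $2j-2$. It also shows that $r_a\le j-2$, with equality only for $\alpha^{(j-2)}(u')^3$. For $j\ge3$ this monomial arises only from the first rule in (3), so its coefficient remains $-2$. ∎

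In the rest of this section and in Sections 3 and 4, $\alpha$ and $u$ also denote formal power series in $s=t-T$. We write $F_n$ or $[F]_n$ for the coefficient of $s^n$ in a series $F$. Let $\alpha_n=\alpha^{(n)}(T)/n!$. Define the series $u$ and $P$ by $u_0=\tanh$, $P_0=\rho$ and
$$(n+1)u_{n+1}=-\tfrac12u_n''-\tfrac12[\alpha u^2]_n',\qquad(n+1)P_{n+1}=\tfrac12P_n''-[\alpha uP]_n'.\tag{4}$$
For a polynomial $Q$ as above, put $\langle Q\rangle=\sum_ns^n\int[PQ]_n\,dy$.

The rules (3) hold for the formal series as well, and integration by parts gives $\frac d{ds}\langle Q\rangle=\langle LQ\rangle$. Since $\langle Q\rangle_0=\mathbb EQ(T,X_T)$ for every $Q$, the series $\langle Q\rangle$ is the Taylor series of $\mathbb EQ(t,X_t)$ at $T$. The right side of (2) is analytic at $T$. Therefore
$$\langle Q_j\rangle_0=((\xi')^{-1})^{(j)}(T),\qquad|\langle Q_j\rangle_n|\le C_j^{\,n+1}.\tag{5}$$
As $(u_0'')^2=4\operatorname{sech}^4-4\operatorname{sech}^6$, the cases $j=1,2$ give
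$$\chi:=\langle(u')^3\rangle_0=\mathbb E\operatorname{sech}^6X_T=\frac{4\xi''(q_M)^2+\xi'''(q_M)}{(4+2m)\,\xi''(q_M)^3}.\tag{6}$$

## 3 The growth of the Taylor coefficients

We use Cauchy's method of majorants. Each function of $y$ is given a *type* $\tau$, which records its growth at infinity. Constants and the $u_n$ have type $0$, the $P_n$ have type $-1$, and $\cosh^\eta$ has type $\eta$. Types add in products, and a function may be regarded as having any larger type. For $f$ of type $\tau$ and $l\ge0$, let $\|f\|_l$ be the least $M$ such that
$$|\partial^if(y)|\le M\,(l)_i\,\delta^{-i}e^{\tau|y|}\qquad(i\ge0,\ y\in\mathbb R).$$
Here $(l)_i=l(l+1)\cdots(l+i-1)$. This norm is nonincreasing in $l$. By the Leibniz and Vandermonde formulas,
$$\|fg\|_{l+l'}\le\|f\|_l\|g\|_{l'},\qquad\|f'\|_{l+1}\le\frac l\delta\|f\|_l.\tag{7}$$

Set
$$\kappa=2/\delta^2=8/\pi^2,\qquad\Omega_n=(\kappa/2)^nn!,\qquad\bar n=\lfloor n/2\rfloor.$$
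A series $F$ belongs to $\mathcal G(\gamma,p)$ if $F_n=0$ when $2n+p<0$, and otherwise
$$\|F_n\|_{2n+p}\le C\kappa^nn!\,(n+1)^\gamma.$$
These classes increase with $\gamma$ and $p$. We write $\mathcal G(\gamma)$ for their union over $p$. We will often use that, for every $\gamma$,
$$\sum_{1\le b\le n/2}2^b(b+1)^\gamma\binom nb^{-1}\le\frac{C_\gamma}n.\tag{8}$$
This follows from $\binom nb\ge\frac nb\binom{2b-2}{b-1}$.

**Lemma 2.** *Let $F\in\mathcal G(\gamma,p)$ and $G\in\mathcal G(\gamma,p')$.*

*(i) $FG\in\mathcal G(\gamma,p+p')$. If $F_0=G_0=0$, then $FG\in\mathcal G(\gamma-1,p+p')$.*

*(ii) $F'\in\mathcal G(\gamma+1,p+1)$ and $sF\in\mathcal G(\gamma-1,p-2)$.*

*(iii) Let $\mathcal DF$ be the formal solution of $\partial_sZ=-\frac12Z''+F$ with $Z_0=0$. If $\gamma>p-5/2$, and $F_l=0$ whenever $2l+p\le0$, then $\mathcal DF\in\mathcal G(\gamma-1,p-2)$.*

*Proof.* Parts (i) and (ii) follow from (7) and (8). For (iii), write
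$$[\mathcal DF]_n=\sum_{l<n}\frac{l!}{n!}\big(-\tfrac12\partial^2\big)^{n-1-l}F_l.$$
By (7) and $\Gamma(2l+p)\asymp4^l(l!)^2(l+1)^{p-3/2}$, the norm $\|\cdot\|_{2n-2+p}$ of the $l$-th term is at most
$$\frac{l!}{n!}\Big(\frac\kappa4\Big)^{n-1-l}\frac{\Gamma(2n-2+p)}{\Gamma(2l+p)}\|F_l\|_{2l+p}\le C\kappa^nn!\,n^{p-7/2}(l+1)^{\gamma+3/2-p}.$$
The sum over $l<n$ is $O(\kappa^nn!\,n^{\gamma-1})$. ∎

The following lemma is proved in the Appendix.

**Lemma 3.** *Let $-1\le\eta<1$ and $\eta\ne0$. Uniformly in $y\in\mathbb R$ and $n\ge1$,*
$$\partial^n\cosh^\eta y=\frac{\Gamma(n-\eta)}{\Gamma(-\eta)}\,\delta^{\eta-n}\Big[2\operatorname{Re}\big((-\mathrm i)^n(1+\mathrm iy/\delta)^{\eta-n}\big)1_{\{|y|\le1\}}+O\big(e^{\eta|y|}/n\big)\Big].$$

In particular $\|\cosh^{-m}\|_m$ and $\|\cosh^m\|_1$ are finite, and so is $\|(\cosh^m)'\|_{1-m}$ when $m<1$. Also $\|\tanh\|_1<\infty$, because $\tanh'=\operatorname{sech}^2$.

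This section has four results. The first is a crude bound on all three series.

**Proposition 2.** *There is $\gamma_0\ge0$ such that $\alpha\in\mathcal G(\gamma_0,0)$, $u\in\mathcal G(\gamma_0,1)$ and $P\in\mathcal G(\gamma_0,2)$.*

The second measures the cancellation in integrals of high coefficients. Put
$$E_n=\max_{c\le n}\frac{|\alpha_c|}{\Omega_c},\qquad\psi_n(a)=\Big(1+\frac{(a-\bar n)^2}{2n}\Big)^{-1}.$$

**Proposition 3.** *Let $\lambda\le\gamma_0$ satisfy $\int|u_n|e^{-|y|}dy\le C\kappa^nn!(n+1)^\lambda$ for all $n$. Set $\lambda_u=\lambda$ and $\lambda_P=\gamma_0$. Fix $p\ge1$ and an integer $r\ge3\gamma_0+4+|\lambda|$. Let $F$ be $u$ or $P$. For $n\ge1$, $\bar n\le a\le n$, $b=n-a$, and every function $G$ such that $F_aG$ has type $-1$,*
$$\Big|\int F_aG\,dy\Big|\le C\,\Omega_n\big(n^{\lambda_F+r+1/2}+nE_n\big)\,\psi_n(a)\,\frac{\|G\|_{2b+p}}{\kappa^b(b+r)!}.\tag{9}$$
*The constant does not depend on $n$, $a$ or $G$.*

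It is essential that the powers of $n$ in (9) do not depend on $p$. The cancellation improves the bound on $\alpha$ by an exponential factor.

**Proposition 4.** *$E_n$ grows at most polynomially. Consequently every $\alpha^{(r)}$ belongs to $\mathcal G(\gamma,0)$ for all $\gamma\in\mathbb R$.*

Finally, we identify the leading behavior of $u_n$.

**Proposition 5.** *Let $k<\infty$ and $\gamma_*=-\nu-1/2$. Then $u\in\mathcal G(\gamma_*,1)$. For each fixed $j\ge0$, uniformly in $y$ as $n\to\infty$,*
$$\partial^ju_n(y)=c_n\Big[\frac{2\operatorname{Re}\big((-\mathrm i)^{j+1}(1+\mathrm iy/\delta)^{-A_n}\big)}{\cosh^my}+O\Big(\frac1n\Big)\Big],\tag{10}$$
*where $A_n=2n+1+j-\nu$ and $c_n=\theta\,\Gamma(A_n)\delta^{-A_n}/(2^nn!)$.*

By Stirling's formula,
$$c_n\sim\theta\,\delta^{\nu-1-j}\kappa^nn!\,(\pi n)^{-1/2}(2n)^{j-\nu}.\tag{11}$$

*Proof of Proposition 2.* Let $Y_n=\kappa^{-n}(\|u_n\|_{2n+1}+\|P_n\|_{2n+2})$ and $Z_n=\kappa^{-n}|\alpha_n|$. Then $Y_0<\infty$ by Proposition 1(ii). By (4) and (7),
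$$Y_{n+1}\le(n+2)Y_n+C\sum_{a+b+c=n}Y_aY_bZ_c.\tag{12}$$

For $n\ge1$, solve the $n$-th coefficient of $2\alpha\langle(u')^3\rangle=\langle(u'')^2\rangle-\langle Q_2\rangle$ for $\alpha_n$, using $\chi>0$. In each integral, integrate by parts so that the factor of largest index carries no derivative. At most four derivatives then fall on the other factors. With (5) we obtain
$$Z_n\le C^{n+1}+C\sum\Pi\cdot\prod{}'(n_i+1)^4.\tag{13}$$
Here $\Pi$ runs over products of at most five factors $Y_{n_i}$ or $Z_{n_i}$ with $\sum n_i=n$, in which some factor $Y$ has positive index. The product $\prod'$ omits one largest index.

Let $g_n=(\gamma)_n/(n+1)^6$ with $\gamma\ge1$. Since $(\gamma)_a(\gamma)_b\le(\gamma)_{a+b}$, the sum of $\prod g_{n_i}\prod'(n_i+1)^4$ over such indices is at most $Cg_n$, with $C$ independent of $\gamma$. Moreover $g_n\ge(\gamma/64)^n$ and $g_{n+1}/g_n\ge n-6+\gamma/64$.

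Let $0<\varepsilon<1$. Suppose that $Y_i\le\varepsilon^2g_i$ for $1\le i\le n$ and $Z_i\le\varepsilon g_i$ for $1\le i<n$. Then (13) gives $Z_n\le C^{n+1}+C\varepsilon^2g_n$. This is at most $\varepsilon g_n$ if we choose first $\varepsilon$ small and then $\gamma$ large. Next, (12) gives $Y_{n+1}\le((n+2)\varepsilon^2+C)g_n$, which is at most $\varepsilon^2g_{n+1}$ for large $\gamma$. These choices do not depend on $n$, and $Y_1\le\varepsilon^2g_1$ for large $\gamma$. The proposition follows by induction. ∎

*Proof of Proposition 3.* Fix $n$. Let $w_F(a)$ be the supremum of $|\int F_aG|$ over $\|G\|_{2(n-a)+p}\le1$, and let $w_\alpha(a)=|\alpha_a|$. For $F\in\{u,P,\alpha\}$ define
$$v_F(a)=\frac{\kappa^{n-a}(n-a+r)!}V\,w_F(a),\qquad V=\kappa^n\,\bar n!\,(n-\bar n+r)!\asymp\Omega_nn^{r+1/2}.$$
For $F\in\{u,P\}$ we must show that $v_F(a)\le CM_0\psi_n(a)$, where $M_0=n^{\lambda_F}+n^{1/2-r}E_n$.

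Note that $\psi_n(a)\ge1/(Cn)$. By (8), for $\bar n<a\le n$,
$$v_\alpha(a)\le CE_nn^{-r-1/2}\le CM_0\psi_n(a).\tag{14}$$

Consider first $F=u$. Let $K\ge r$ be a large integer. The hypothesis on $\lambda$ gives $v_u(a)\le M\psi_n(a)$ for $\bar n\le a\le\min(n,\bar n+K)$, where $M=C_KM_0$ and $C_K\ge1$. We extend this bound by induction on $a$. The constants $C$ below do not depend on $K$.

Let $a=\bar n+\ell<n$ with $\ell\ge K$, and $b=n-a$. Take $G$ with $\|G\|_l\le1$, where $l=2b-2+p$. By (4),
$$(a+1)\int u_{a+1}G=-\frac12\int u_aG''+\frac12\int[\alpha u^2]_aG'.$$
We bound three contributions to $v_u(a+1)$.

*The first integral.* By (7), it contributes at most
$$\frac{l(l+1)}{4(b+r)(a+1)}v_u(a)\le\frac{b+C}{a+1}v_u(a)\le\Big(1-\frac{2\ell-C}n\Big)M\psi_n(a).$$
Here we used $a+1-b\ge2\ell\ge C$ and $a+1\le n$. Also $\psi_n(a)\le(1+(\ell+1)/n)\psi_n(a+1)$.

*Terms of $[\alpha u^2]_a$ with an index $a-i>\bar n$.* At most one factor has such an index. If it is $u_{a-i}$, it is tested against $G'[\alpha u]_i$, and
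$$\|G'[\alpha u]_i\|_{2(b+i)+p}\le Cb\,\kappa^ii!\,(i+1)^{\gamma_0}.$$
If it is $\alpha_{a-i}$, the same bound holds for $\int|G'[u^2]_i|$. These terms contribute at most
$$\frac Cn\sum_{0\le i<\ell}(i+1)^{\gamma_0}\binom{b+r+i}i^{-1}\big(v_u(a-i)+v_\alpha(a-i)\big)\le\frac CnM\psi_n(a+1).$$
The last step uses (14), the bounds $\binom{b+r+i}i\ge(i+1)^r/r!$ and $\psi_n(a-i)\le C(i+1)^2\psi_n(a+1)$, and $r\ge\gamma_0+4$.

*Terms with all indices at most $\bar n$.* There are at most $n^2$ of them. By log-convexity of the factorial, the product of the factorials of the three indices is at most $\bar n!\,\ell!$. Since $\ell\ge r$ and $\ell+b\ge n/2$, these terms contribute at most
$$Cn^{3\gamma_0+1}\binom{\ell+b+r}\ell^{-1}\le Cn^{3\gamma_0+1-r}\le Cn^{\lambda-2}\le\frac CnM\psi_n(a+1).$$

Adding the three bounds gives
$$v_u(a+1)\le\Big(1-\frac{\ell-C}n\Big)M\psi_n(a+1).$$
The induction closes once $K\ge C$.

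The proof for $F=P$ is the same, starting from Proposition 2 and the second equation in (4). The only new terms are those in which $u_{a-i}$ is tested against $G'[\alpha P]_i$. For them we use the result for $u$, with $p+1$ in place of $p$, in the way we used (14). ∎

To prove Proposition 4, and later Theorem 2, we expand $\langle Q_j\rangle_n$. Each term is the integral of a product of one coefficient of $P$ and one coefficient of each factor of a monomial of $Q_j$. The indices add up to $n$, so at most one of them exceeds $\bar n$. If one does, we call the term *high* in the corresponding factor. Otherwise we call it *low*.

By integration by parts, the terms that are high in a given factor $\partial^iu$ sum to $\sum_{a>\bar n}\int u_aG_{n-a}$, where $G$ is $(-\partial)^i$ applied to the product of the other factors. The same holds for $P$, with $i=0$. Proposition 3 applies to these sums. The next lemma handles the remaining terms.

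**Lemma 4.** *Fix $j\ge3$.*

*(i) Consider two factors, belonging to $\mathcal G(\gamma)$ and $\mathcal G(\gamma')$. The absolute values of the low terms in which they carry the two largest indices sum to $O(\Omega_nn^{\gamma+\gamma'+1/2})$. If a third index is required to be positive, the bound improves by a factor $1/n$.*

*(ii) The terms that are high in a factor $\alpha^{(r)}$ sum to*
$$-2\chi\,(n+1)_{j-2}\,\alpha_{n+j-2}+O\Big(\Omega_nn^{2j-5}\max_{\bar n<c\le n+j-3}\frac{|\alpha_c|}{\Omega_c}\Big).$$

*Proof.* By Proposition 2, every factor belongs to some class $\mathcal G(\cdot)$.

(i) In a low term, the two largest indices are comparable to $n$. Let $i\le n/3$ be the third largest. Given $i$, there are at most $C(i+1)^C$ terms. By log-convexity, the product of the factorials of the indices is at most
$$i!\,\bar n!\,(n-\bar n-i)!=\bar n!\,(n-\bar n)!\binom{n-\bar n}i^{-1}.$$
Now use $\kappa^n\bar n!(n-\bar n)!\asymp\sqrt n\,\Omega_n$, and $\binom{n-\bar n}i\ge\frac n{2i}(3/2)^{i-1}$ for $1\le i\le n/3$.

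(ii) We have $[\alpha^{(r)}]_c=(c+1)_r\alpha_{c+r}$. So the terms in which $\alpha^{(r)}$ has index $c=n-b>\bar n$ contribute at most
$$C\,\Omega_nn^{2r}\,\frac{|\alpha_{c+r}|}{\Omega_{c+r}}\,2^b(b+1)^C\binom nb^{-1}.$$
By Lemma 1, the case $r=j-2$, $b=0$ gives the main term. By (8), all other cases fit in the error. ∎

*Proof of Proposition 4.* Expand $\langle Q_3\rangle_n$. Apply Proposition 3 with $\lambda=\gamma_0$, taking $r$ so large that $\|G_b\|_{2b+p}/(\kappa^b(b+r)!)$ is summable in $b$ for each of the finitely many series $G$ that occur. The terms that are high in $P$ or in a derivative of $u$ then sum to $O(\Omega_n(n^C+nE_n))$. Lemma 4 and (5) now give
$$(n+1)|\alpha_{n+1}|\le C\Omega_n(n^C+nE_n).$$
Since $(n+1)\Omega_{n+1}\asymp n^2\Omega_n$, we get $|\alpha_{n+1}|/\Omega_{n+1}\le Cn^C+CE_n/n$. Hence $E_n$ is polynomially bounded. ∎

*Proof of Proposition 5.* We use the Cole–Hopf transformation with the constant exponent $m$. Define
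$$W=\omega\cosh^my,\qquad\partial_s\omega=-\frac m2(u'+\alpha u^2)\,\omega,\qquad\omega_0=1.$$
The series $W$ has type $m$. By (4), $W'=muW$, and therefore
$$\partial_sW=-\tfrac12W''+S,\qquad S=-\tfrac12(\alpha-m)\,uW'.\tag{15}$$

We first need a crude bound on $W$. We have $u'+\alpha u^2\in\mathcal G(\gamma_0+1,2)$. If $\|\omega_i\|_{2i}\le M\kappa^ii!(i+1)^{\gamma_0+1}$ for $i\le n$, then $\|\omega_{n+1}\|_{2n+2}\le CM\kappa^nn!(n+1)^{\gamma_0}$ by (7) and (8). Thus the bound propagates for large $n$. It follows that $\omega\in\mathcal G(\gamma_0+1,0)$ and $W\in\mathcal G(\gamma_0+1,1)$.

Let $W^\circ=\cosh^my$ if $k=0$, and $W^\circ=e^{-s/2}\cosh y$ if $k\ge1$. By (15), the series $\hat W=W-W^\circ$ satisfies $\hat W_n=0$ for $n\le k$. In both cases,
$$m(u-u_0)W=\hat W'-mu_0\hat W.\tag{16}$$
We compare $\hat W$ with the series $W^*$ defined by $W^*_n=0$ for $n\le k$ and, for $n>k$,
$$W^*_n=\begin{cases}\dfrac1{n!}\big(-\tfrac12\partial^2\big)^n\cosh^my,&k=0,\\[2mm]\dfrac{k!\,\alpha_k}{2\,n!}\big(-\tfrac12\partial^2\big)^{n-1-k}\operatorname{sech}y,&k\ge1.\end{cases}$$
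By Lemma 3, $W^*\in\mathcal G(\gamma_*-1,-\nu)$.

*Step 1.* Suppose that $u\in\mathcal G(\gamma,1)$ and $\hat W\in\mathcal G(\gamma-1,p)$, where $p\ge-\nu$ and $\gamma>p-3/2$. We claim that
$$\hat W-W^*\in\mathcal G\big(\gamma-2,\max(p-2,-\nu)\big).\tag{17}$$
By Proposition 4, $(\alpha-m)/s$ belongs to every class $\mathcal G(\cdot,0)$.

If $k=0$, then $W'\in\mathcal G(\gamma,p+1)$. Hence $S\in\mathcal G(\gamma-1,p)$, and $S_0=0$. Since $\hat W-W^*=\mathcal DS$, Lemma 2(iii) gives (17).

If $k\ge1$, then $m=1$, and (16) yields
$$uW'=u^2W=e^{-s/2}(\cosh y-\operatorname{sech}y)+(u+u_0)\hat W'-uu_0\hat W.$$
Thus $S=\frac12\alpha_ks^k(\operatorname{sech}y-\cosh y)+\tilde S$, where $\tilde S\in\mathcal G(\gamma-1,p)$ and $\tilde S_l=0$ for $l\le k$. Consequently
$$\hat W-W^*=\mathcal D\tilde S-\tfrac12\alpha_k\mathcal D(s^k\cosh y).$$
Lemma 2(iii) applies to the first term. The coefficients of the second vanish for $n\le k$ and are bounded multiples of $\cosh y$. This proves (17).

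*Step 2.* Suppose that $\gamma\ge\gamma_*$, $u\in\mathcal G(\gamma,1)$ and $\hat W\in\mathcal G(\gamma-1,-\nu)$. Then $\omega=(W^\circ+\hat W)/\cosh^my\in\mathcal G(\gamma-1,0)$. Rewrite (16) as
$$u-u_0=\frac{\hat W'}{m\cosh^my}-\frac{u_0\hat W}{\cosh^my}-(u-u_0)(\omega-1).$$
By Lemma 2(i), the last two terms belong to $\mathcal G(\gamma-1,1)$. Together with (17), this gives
$$u-u_0-\frac{(W^*)'}{m\cosh^my}\in\mathcal G(\gamma-1,1).\tag{18}$$

*Step 3.* Start from $\gamma=\gamma_0+2$ and $p=1$. Finitely many applications of Step 1 bring $p$ down to $-\nu$. After that, (17) and (18) allow us to replace $\gamma$ by $\max(\gamma-1,\gamma_*)$ in the hypotheses of Step 2. After finitely many repetitions, $u\in\mathcal G(\gamma_*,1)$ and (18) holds with $\gamma=\gamma_*$.

By the Leibniz formula and (11), it follows that
$$\partial^ju_n=\frac{\partial^{j+1}W^*_n}{m\cosh^my}+O(|c_n|/n).$$
Lemma 3 now gives (10). The constant is $1/(m\Gamma(-m))=\theta$ when $k=0$, and $2^kk!\,\alpha_k=\theta$ when $k\ge1$. The indicator in Lemma 3 can be dropped because $(1+\mathrm iy/\delta)^{-A_n}$ is exponentially small for $|y|>1$. ∎

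## 4 Proofs of Theorems 1, 2 and 3

### 4.1 Proof of Theorem 2

Integrating (10) with $j=0$ shows that Proposition 3 applies with $\lambda=\gamma_*-1/2$. By Proposition 4, we can fix an admissible $r$ such that $nE_n\le Cn^{\gamma_*+r}$. Then, for every series $G\in\mathcal G(\gamma)$ of the appropriate type with $\gamma\ge r$, and for $\bar n\le a\le n$,
$$\Big|\int u_aG_{n-a}\Big|\le C\Omega_nn^{\gamma_*+\gamma}\psi_n(a),\qquad\Big|\int P_aG_{n-a}\Big|\le C\Omega_nn^{\gamma_0+\gamma+1/2}\psi_n(a).\tag{19}$$
Note that $\sum_a\psi_n(a)\le C\sqrt n$.

Now fix $j\ge3$ so large that $g:=\gamma_*+j\ge\max(r,\gamma_0+2)$. We have $\partial^iu\in\mathcal G(\gamma_*+i)$, and in particular $\partial^ju\in\mathcal G(g)$. Put
$$\Lambda_n=\Omega_nn^{2g+1/2}=\Omega_nn^{2j-2\nu-1/2},\qquad I_n=\sum_{a+b=n}\int\rho\,\partial^ju_a\,\partial^ju_b\,dy.$$

*Step 1: reduction to $I_n$.* We claim that
$$2\chi\,(n+1)_{j-2}\,\alpha_{n+j-2}=I_n+O\Big(\frac{\Lambda_n}n\Big)+O\Big(\Omega_nn^{2j-5}\max_{\bar n<c\le n+j-3}\frac{|\alpha_c|}{\Omega_c}\Big).\tag{20}$$
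Expand $\langle Q_j\rangle_n-I_n$ as in Section 3. Subtracting $I_n$ replaces $P$ by $P-P_0$ in front of the monomial $(\partial^ju)^2$. The terms that are not high in a factor $\alpha^{(r')}$ fall into four groups.

- *Terms high in $P$.* Here $G\in\mathcal G(g)$. By (19), their sum is $O(\Omega_nn^{\gamma_0+g+1})=O(\Lambda_n/n)$.

- *Terms high in a factor $\partial^iu$ of a monomial other than $(\partial^ju)^2$.* By Lemma 1, $i\le j$, and $i+i'\le2j-2$ for every other factor $\partial^{i'}u$. Since $\gamma_0\le g-2$, we get $G\in\mathcal G(g+j-2)$. The sum is $O(\Lambda_n/n^2)$.

- *Terms high in a factor $\partial^ju$ of $(P-P_0)(\partial^ju)^2$.* By Lemma 2(i), $(P-P_0)\partial^ju\in\mathcal G(g-1)$, so $G\in\mathcal G(g+j-1)$. The sum is $O(\Lambda_n/n)$.

- *Low terms.* In Lemma 4(i) we can take $\gamma+\gamma'\le2g-2$, unless the two largest indices belong to the two factors of $(\partial^ju)^2$. In that case $\gamma+\gamma'=2g$, and the index of $P$ is positive. Either way the sum is $O(\Lambda_n/n)$.

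Together with Lemma 4(ii) and (5), this proves (20).

*Step 2: evaluation of $I_n$.* Fix $K\ge1$ and write $a=n/2+z\sqrt n$ and $b=n-a$. Apply (19) to $G=\partial^j(\rho\,\partial^ju)\in\mathcal G(g+j)$, and use the symmetry between $a$ and $b$. This shows that the terms with $|z|>K$ sum to $O(\Lambda_n/K)$.

Let $|z|\le K$. We have $a!\,b!\sim n!\,2^{-n}\sqrt{\pi n/2}\,e^{2z^2}$, so (11) gives
$$c_ac_b\sim\sqrt{2/\pi}\;\theta^2\delta^{2\nu-2-2j}\,e^{2z^2}\Lambda_n.$$
Put $f_a=(-\mathrm i)^{j+1}(1+\mathrm iy/\delta)^{-A_a}$. By (10),
$$\int\rho\,\partial^ju_a\,\partial^ju_b\,dy=c_ac_b\Big[2\operatorname{Re}\int\frac{\rho}{\cosh^{2m}y}\big(f_a\bar f_b+f_af_b\big)\,dy+O\Big(\frac1n\Big)\Big].$$
Substitute $y=\delta v/\sqrt n$. For large $n$, both products are bounded by $C/(1+v^2)$. Locally uniformly in $v$,
$$f_a\bar f_b=e^{-4\mathrm izv-v^2}+o(1),\qquad f_af_b=(-1)^{j+1}e^{-2\mathrm i\sqrt n\,v-v^2}+o(1).$$
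The second product contributes nothing in the limit, by the Riemann–Lebesgue lemma. So, uniformly for $|z|\le K$, the bracket equals
$$n^{-1/2}\big(2\sqrt\pi\,\delta\rho(0)\,e^{-4z^2}+o(1)\big).$$
We sum over $a$ and let $K\to\infty$. Since $\int e^{-2z^2}dz=\sqrt{\pi/2}$, we obtain
$$I_n\sim2\sqrt\pi\,\theta^2\rho(0)\,\delta^{2\nu-1-2j}\Lambda_n\sim\frac{4\pi\theta^2\rho(0)}{n!}\,\frac{\Gamma(2n+2j+1-2\nu)}{\pi^{2n+2j+1-2\nu}}.\tag{21}$$

*Step 3: the derivatives of $\alpha$.* Note that $(n+1)_{j-2}\Omega_{n+j-2}\asymp n^{2j-4}\Omega_n$. If $\alpha_n=O(\Omega_nn^\gamma)$, then (20) and (21) give the same bound with $\gamma$ replaced by $\max(\gamma-1,7/2-2\nu)$. Starting from Proposition 4, we reach $\gamma=7/2-2\nu$ in finitely many steps. The last error in (20) is then $O(\Lambda_n/n)$.

Since $(n+1)_{j-2}\alpha_{n+j-2}=\alpha^{(n+j-2)}(T)/n!$, we conclude that
$$\alpha^{(n)}(T)\sim\frac{2\theta^2\rho(0)}\chi\,\pi^{2\nu-4-2n}\,\Gamma(2n+5-2\nu).\tag{22}$$

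*Step 4: return to the overlap variable.* This is the usual composition rule for factorially divergent series [3, 4], and we include the short argument. Write
$$\xi'\big(q_M+w/\xi''(q_M)\big)=T+\varphi(w),\qquad\varphi(w)=w+\varphi_2w^2+\cdots,\qquad\varphi_2=\frac{\xi'''(q_M)}{2\xi''(q_M)^2}.$$
Then
$$\frac{x^{(n)}(q_M-)}{\xi''(q_M)^n\,\alpha^{(n)}(T)}=\sum_{i=0}^{n-1}\frac{\alpha_{n-i}}{\alpha_n}\,b_{n,i},$$
where $b_{n,i}$ is the coefficient of $w^i$ in $(\varphi(w)/w)^{n-i}$.

For fixed $i$, we have $n^{-i}b_{n,i}\to\varphi_2^i/i!$, and $n^i\alpha_{n-i}/\alpha_n\to(\pi^2/4)^i$ by (22). Since $\varphi$ is analytic, $|b_{n,i}|\le C^i\binom{n-1}i$. By (22), $|\alpha_{n-i}/\alpha_n|\le C^{i+1}(n-i)!/n!$ for large $n$. So the $i$-th term is at most $C^{i+1}/i!$ in absolute value, and the sum tends to $\exp(\pi^2\varphi_2/4)$. Combining this with (22) and (6) proves (1). ∎

### 4.2 Proofs of Theorem 1 and Corollary 1

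If $k<\infty$, the Taylor series of $x$ at $q_M$ has radius of convergence zero by Theorem 2, so there is no analytic continuation. If $k=\infty$, an analytic continuation would be identically $1$ near $q_M$. This is impossible because $x(q)<1$ for $q<q_M$. Theorem 1 follows.

For the corollary we use a result of van den Dries, Macintyre and Marker [7, Section 5]. If $f$ is definable in $\mathbb R_{\mathrm{an},\exp}$ and has an asymptotic expansion $\sum_na_nw^{-n}$ as $w\to+\infty$, then $\sum_na_nz^n$ has a positive radius of convergence. By Theorem 2, $f(w)=x(q_M-1/w)$ has such an expansion with radius zero. ∎

### 4.3 Proof of Theorem 3

The given data determine all $\alpha^{(r)}(T)$ and, by (5), all $\mathbb EQ_j(T,X_T)$.

The function $\partial^i\tanh$ is a polynomial in $\tanh$ of degree $i+1$, with the parity of $i+1$ and leading coefficient $(-1)^ii!$. By Lemma 1, $Q_j(T,\cdot)$ is therefore an even polynomial in $\tanh$ of degree at most $2j+2$. Its coefficients are determined by the data.

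For $j\ge1$, only monomials with all $r_a=0$ reach degree $2j+2$. For such a monomial $\sum_ai_a=2j+2-\ell$, so its contribution to the leading coefficient has sign $(-1)^\ell(-1)^{2j+2-\ell}=1$. The monomial $(\partial^ju)^2$ is among them, so the degree is exactly $2j+2$. This also holds for $Q_0=u^2$.

The moments of $\tanh^2X_T$ thus solve a triangular system with nonzero diagonal. They determine the law of this bounded random variable, and hence the law of $|X_T|$. ∎

## 5 The spherical case

Spherical models are often used as explicitly solvable substitutes for Ising models. Under (A), they cannot reproduce the Ising order parameter at zero field, even locally and even with a different mixture.

**Corollary 2.** *Assume (A). Let $\tilde x$ be the distribution function of the Parisi measure of a spherical mixed $p$-spin model at zero field, with any mixture $\tilde\xi$ as in Section 1. Then $x$ and $\tilde x$ do not agree on any interval $(q,q_M)$.*

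*Proof.* Suppose that they agree on $(q,q_M)$, where we may take $q\ge q_0$. This interval then lies in the support of the spherical Parisi measure. By [1, Theorem 6(ii)], $x=\tilde\xi'''/(2(\tilde\xi'')^{3/2})$ there. The right side is analytic at $q_M$, which contradicts Theorem 1. ∎

## Appendix

We prove Proposition 1(ii) and Lemma 3. Let $\mathbb S=\{z\in\mathbb C:|\operatorname{Im}z|<\delta\}$.

**Lemma 5.** *For $0\le t\le T$, the function $\Phi(t,\cdot)$ is nonnegative on $\mathbb R$ and extends holomorphically to $\mathbb S$. Moreover,*
$$\operatorname{Re}\Phi(t,z)\ge-\log\frac2{\cos\operatorname{Im}z}.$$

*Proof.* Consider the class of holomorphic maps $f:\mathbb S\to\mathbb S$ that are nonnegative on $\mathbb R$. It contains $\log\cosh$, because $\operatorname{Re}\cosh>0$ on $\mathbb S$. By the Schwarz–Pick lemma, every such $f$ satisfies $|f'(z)|\le1/\cos\operatorname{Im}z$. Integrating along a vertical segment gives
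$$|f(z)-f(\operatorname{Re}z)|\le\log\frac2{\cos\operatorname{Im}z}.\tag{23}$$

Let $\zeta$ be a centered Gaussian variable and $0<a\le1$. The function $\mathbb Ee^{af(z+\zeta)}$ is holomorphic on $\mathbb S$, since $f$ grows at most linearly on smaller strips. Its values lie in the open convex sector $|\arg w|<a\pi/2$. Hence $a^{-1}\log\mathbb Ee^{af(z+\zeta)}$ belongs to the class. So does $\mathbb Ef(z+\zeta)$.

By the Cole–Hopf formula, $\Phi(t,\cdot)$ belongs to the class when $\alpha$ is a step function. By (23) and Vitali's theorem, holomorphy and the bound (23) pass to general $\alpha$. ∎

*Proof of Proposition 1(ii).* Let $B$ be a Brownian motion started at $h$. By Itô's formula, $d\Phi(t,B_t)=u\,dB-\frac12\alpha u^2dt$. The Girsanov density of $X$ with respect to $B$ is therefore
$$\exp\int_0^T\alpha(t)\,d\Phi(t,B_t)=\exp\int_{[0,T)}\big(\Phi(T,B_T)-\Phi(t,B_t)\big)\,d\alpha(t),$$
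where $d\alpha$ includes the mass $\alpha(0)$ at the origin. This is the weight used in [1]. Conditioning on $B_T$ gives
$$\rho(y)=\frac{e^{-(y-h)^2/2T}}{\sqrt{2\pi T}}\;\mathbb E\exp\int_{[0,T)}\Big(\log\cosh y-\Phi\big(t,h+\tfrac tT(y-h)+b_t\big)\Big)\,d\alpha(t),$$
where $b$ is a centered Brownian bridge on $[0,T]$. In particular $\rho>0$.

By Lemma 5, this formula defines a holomorphic function on $\mathbb S$. The total mass of $d\alpha$ is $m\le1$, so
$$|\rho(z)|\le\frac{Ce^{-|\operatorname{Re}z|}}{\delta-|\operatorname{Im}z|}.$$
Cauchy's estimate on the circle of radius $\delta i/(i+1)$ about $y$ gives the bound on $\partial^i\rho(y)$. ∎

*Proof of Lemma 3.* Suppose first that $|y|>1$. The disc of radius $1.1\delta$ about $y$ stays at a fixed positive distance from the zeros of $\cosh$, since $\sqrt{1+\delta^2}>1.1\delta$. On this disc $|\cosh z|\asymp e^{|y|}$. Cauchy's estimate gives
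$$|\partial^n\cosh^\eta y|\le Cn!\,(1.1\delta)^{-n}e^{\eta|y|},$$
which fits in the error term.

For $|y|\le1$ we use Darboux's method. On $\mathbb S$ define
$$f(z)=\cosh^\eta z-(\delta+\mathrm iz)^\eta-(\delta-\mathrm iz)^\eta.$$
We have $\cosh z=\sin(\delta\pm\mathrm iz)$. So near $\pm\mathrm i\delta$, the function $f$ is a holomorphic function plus $(\delta\pm\mathrm iz)^{\eta+2}$ times a holomorphic function.

Let $n_0=\lceil\eta+2\rceil$. Since $\eta+2-n_0>-1$, the integrals of $|f^{(n_0)}|$ over the circles $|z-y|=R$ are bounded uniformly in $R<\delta$ and $|y|\le1$. Cauchy's formula gives, for $n\ge n_0$,
$$|f^{(n)}(y)|\le C(n-n_0)!\,\delta^{-n}\le\frac Cn\,\Gamma(n-\eta)\,\delta^{-n}.$$
The lemma follows from
$$\partial^n(\delta+\mathrm iy)^\eta=(-\mathrm i)^n\frac{\Gamma(n-\eta)}{\Gamma(-\eta)}(\delta+\mathrm iy)^{\eta-n}$$
and its complex conjugate. ∎

## References

[1] A. Auffinger and W.-K. Chen. On properties of Parisi measures. *Probab. Theory Related Fields* 161 (2015). arXiv:1303.3573.

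[2] A. Auffinger and W.-K. Chen. The Parisi formula has a unique minimizer. *Comm. Math. Phys.* 335 (2015).

[3] E. A. Bender. An asymptotic expansion for the coefficients of some formal power series. *J. London Math. Soc. (2)* 9 (1975).

[4] M. Borinsky. Generating asymptotics for factorially divergent sequences. *Electron. J. Combin.* 25 (2018).

[5] W.-K. Chen. Variational representations for the Parisi functional and the two-dimensional Guerra–Talagrand bound. *Ann. Probab.* 45 (2017).

[6] A. Crisanti and T. Rizzo. Analysis of the ∞-replica symmetry breaking solution of the Sherrington–Kirkpatrick model. *Phys. Rev. E* 65 (2002). arXiv:cond-mat/0111037.

[7] L. van den Dries, A. Macintyre and D. Marker. Logarithmic-exponential power series. *J. London Math. Soc. (2)* 56 (1997).

[8] A. Jagannath and I. Tobasco. Some properties of the phase diagram for mixed $p$-spin glasses. *Probab. Theory Related Fields* 167 (2017).

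[9] P. Lopatto. Full replica symmetry breaking in the Sherrington–Kirkpatrick model. arXiv:2607.11756 (2026).

[10] P. Lopatto. Parisi measure of the Sherrington–Kirkpatrick model with external field. arXiv:2610.00127 (2026).

[11] D. A. Lutz, M. Miyake and R. Schäfke. On the Borel summability of divergent solutions of the heat equation. *Nagoya Math. J.* 154 (1999).

[12] M. Mézard, G. Parisi and M. A. Virasoro. *Spin Glass Theory and Beyond.* World Scientific, 1987.

[13] D. Panchenko. The Parisi formula for mixed $p$-spin models. *Ann. Probab.* 42 (2014).

[14] M. Talagrand. The Parisi formula. *Ann. of Math.* 163 (2006).

[15] M. Talagrand. Parisi measures. *J. Funct. Anal.* 231 (2006).

[16] Y. Zhou. On the Gardner transition in the Ising pure $p$-spin glass II. arXiv:2608.06523 (2026).
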